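# Limits of the Decentralized Homogeneous PID Upgrade on Joints Coupled by a Constant Inertia Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing linear PID controller of a double integrator can be upgraded to a homogeneous PID (hPID) of small degree. On manipulators this is done joint by joint. We determine how far the upgrade can be taken for $n$ joints coupled by a constant inertia matrix with spectrum in a fixed interval. The gains come from a fixed finite set for which all such linear loops are stable, and the homogeneous norms have uniformly bounded distortion. The answer depends on a phase spread computed from single-joint frequency responses. If the spread is below $\pi$, global asymptotic stability holds on an interval of degrees independent of $n$, and each joint may have its own degree. If it exceeds $\pi$, the range of common degrees guaranteed for the class has exact order $1/\ln n$. Under a nondegeneracy condition, automatic for two gain triples, its length on either side of zero is $(2\ln\Lambda+o(1))/\ln n$, where $\Lambda$ is an explicit frequency ratio. Above $\pi$ there is also a two-joint system that, for small degrees, is globally asymptotically stable exactly when the two degrees coincide. The spread is below $\pi$ whenever all joints share the ratio of integral time to derivative time, and any two different ratios admit gains for which it exceeds $\pi$. The case of spread exactly $\pi$ is left open.

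## I. Introduction

Robotic manipulators are commonly regulated by one PID controller per joint. This architecture is easy to tune and needs only local measurements. The joints still interact through the inertia matrix, so a change that is harmless for one loop has to be examined again on the coupled system.

Homogeneous control offers such a change. The constant gains are multiplied by powers of a homogeneous norm of the error. A stable loop then converges in finite time for a negative degree and in nearly fixed time for a positive one [4], [5]. Upgrades of linear controllers based on a norm of the whole plant state were developed in [2] and, with integral action, in [3]. Luna, Chairez and Polyakov [1] treat a scalar double integrator with a general homogeneous norm and show that a stabilizing PID can be upgraded with any degree close enough to zero. They install one such controller on each joint of a mobile manipulator. In their derivation the coupling is cancelled by a model-based term.

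Without that cancellation, a new effect appears. An hPID of degree $\mu$ operating at amplitude $b$ resembles a linear PID running $b^\mu$ times faster. Joints with different amplitudes therefore run on different time scales, and stability of the original linear loop says nothing about this situation. For a fixed system and a common degree, a continuity argument as in [1], [5] still applies. It does not tell how the admissible degrees depend on the number of joints, or whether the joints can be upgraded separately. To our knowledge these two questions have not been answered.

For linear networks, size-independent stability certificates are available from frequency-domain separation and phase conditions [6]–[8]. Our linear test is of this kind, and its constant-phase version has the form of the off-axis circle criterion [9]. Recent results on exact gain regions and global regulation [12], [13] also concern linear PID laws. For nonlinear systems, Chen *et al.* [10] define phase through the Hilbert transform and prove a small phase theorem. We use their quadratic form and the homotopy method of [11]. The main technical step here is to show that an hPID loop of small degree inherits the phase bound of the linear loop, simultaneously at all amplitudes.

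For constant inertia matrices with fixed spectral bounds, a finite set of linearly stabilizing gains, and norms of bounded distortion, the contributions are the following.

- If a phase spread $\Theta(\infty)$ is below $\pi$, the upgrade works on an interval of degrees independent of $n$, with an individual degree at each joint (Theorem 1).
- If $\Theta(\infty)>\pi$, the guaranteed range of common degrees has order $1/\ln n$. The leading constant is found under a nondegeneracy condition (Theorem 2).
- If $\Theta(\infty)>\pi$, upgrading just one joint of a suitable two-joint system destroys global asymptotic stability for every sufficiently small nonzero degree (Theorem 3).
- A common ratio $T_i/T_d$ always gives the first case. This guarantee fails for every pair of different ratios (Corollary 1).

Section II collects the analytic tools. Section III introduces the decentralized controller and proves the three theorems. Section IV gives the tuning rule, an example, and the relation to Euler–Lagrange models. Section V concludes.

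## II. Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. The norm and inner product of $L_2(\mathbb R)$ are $\|\cdot\|$ and $\langle f,h\rangle=\int h^*f\,dt$, and $\|\cdot\|_T$ is the norm of $L_2(-\infty,T)$. All vector fields are continuous. Global asymptotic stability (GAS) refers to all solutions, so uniqueness is not assumed.

### A. Dilations and homogeneous norms

Throughout, $|\mu|\le 1/4$ and
$$
\mathbf d(s)=\operatorname{diag}(e^{(1-\mu)s},e^s),\qquad 
\tilde{\mathbf d}(s)=\operatorname{diag}(e^{(1-\mu)s},e^s,e^{(1+\mu)s}).
$$
A homogeneous norm of $\xi=(\epsilon,v)$ is a continuous positive definite function $N$ with $N(\pm\mathbf d(s)\xi)=e^sN(\xi)$. Since $N$ changes with $\mu$, statements about small degrees need a uniform normalization. We say that $N$ has *distortion at most* $\kappa\ge1$ if
$$
\kappa^{-1}N(\xi)\le |\epsilon|^{1/(1-\mu)}+|v|\le\kappa N(\xi). \tag{1}
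$$
The norm used in the experiments of [1] satisfies (1) with $\kappa$ independent of $\mu$. For $x=(\epsilon,v,z)$ put
$$
[x]=|\epsilon|^{1/(1-\mu)}+|v|+|z|^{1/(1+\mu)}.
$$
The products $N^\mu v$, $N^{2\mu}\epsilon$ and $N^{3\mu}\epsilon$ are extended continuously by zero at $\xi=0$. The first lemma replaces $N$ in these products by an upper estimate of the amplitude.

**Lemma 1.** *If (1) holds, $b>0$ and $N(\xi)\le Bb$, then*
$$
|(N^\mu-b^\mu)v|+|(N^{2\mu}-b^{2\mu})\epsilon|+b^{-\mu}|(N^{3\mu}-b^{3\mu})\epsilon|\le C|\mu|\,b^{1+\mu},
$$
*where $C$ depends only on $\kappa$ and $B$.*

**Proof.** For $\xi\ne0$ let $\sigma=N/b\in(0,B]$. Then $|v|\le\kappa b\sigma$ and $|\epsilon|\le(\kappa b\sigma)^{1-\mu}$. Each term is at most $\kappa^2b^{1+\mu}|\sigma^{q}-\sigma^{q'}|$ for some $q,q'\in[1/2,3/2]$ with $|q-q'|\le3|\mu|$. Apply the mean value theorem in the exponent, noting that $\sigma^q|\ln\sigma|$ is bounded on this range. ∎

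The next lemma provides an upper estimate whose time scale varies slowly.

**Lemma 2.** *Let $y:\mathbb R\to(0,\infty)$ be locally absolutely continuous and tend to zero at $\pm\infty$. There is a bounded function $b\ge y$ such that $b^{-\mu}$ is $|\mu|$-Lipschitz and, with an absolute constant $C$,*
$$
\int b^{2+2\mu}dt\le C\int y^{2+2\mu}dt+C\int\Big|\frac{d}{dt}y^{2+\mu}\Big|dt. \tag{2}
$$

**Proof.** For $\mu=0$ take $b=y$. Otherwise, for each integer $k$, consider the components $I$ of $\{y>2^{k-1}\}$ on which $y$ takes the value $2^k$. Put
$$
b_{k,I}(t)=\big(2^{-(k+1)\mu}+\mu\operatorname{dist}(t,I)\big)_+^{-1/\mu},\qquad b=\sup_{k,I}b_{k,I}.
$$
If $2^k\le y(t)<2^{k+1}$, then $t$ belongs to such an $I$. Hence $y\le b\le2\max y$. The function $b^{-\mu}$ is finite and is an infimum or a supremum of $|\mu|$-Lipschitz functions, so it is $|\mu|$-Lipschitz. Direct integration gives
$$
\int b_{k,I}^{2+2\mu}dt=2^{(k+1)(2+2\mu)}|I|+\frac{2}{2+\mu}\,2^{(k+1)(2+\mu)}.
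$$
By a geometric series, the first terms sum to at most $C\int y^{2+2\mu}dt$. The sets $I\cap\{2^{k-1}<y<2^k\}$ are pairwise disjoint, and $y^{2+\mu}$ has variation at least $2^{k(2+\mu)}-2^{(k-1)(2+\mu)}$ on each. This bounds the sum of the second terms. ∎

### B. Hilbert transform and variable time scales

Let $H$ be the Hilbert transform, with Fourier symbol $-\mathrm i\operatorname{sgn}\omega$. Then $\Pi=(I+\mathrm iH)/2$ is the orthogonal projection onto positive frequencies, and $\|\Pi f\|^2=\|f\|^2/2$ for real $f$. We use two classical facts.

- *Calderón's commutator theorem* [14]: if $\ell$ is $\eta$-Lipschitz and $f\in C_c^\infty$, then $\|H(\ell\dot f)-\ell H\dot f\|\le C\eta\|f\|$.
- *The maximal theorem* [15]: the Hardy–Littlewood maximal function satisfies $\|\mathcal Mf\|\le C\|f\|$. Also, $\int k(t-s)|f(s)|ds\le \mathcal Mf(t)\int k$ for every even $k\ge0$ that is nonincreasing on $(0,\infty)$.

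**Lemma 3.** *Let $\ell>0$ be $\eta$-Lipschitz. Define $Df=-\mathrm i\ell\dot f$ for locally absolutely continuous $f\in L_2$ with $\ell\dot f\in L_2$. For such $f,h$, with an absolute constant $C$,*
$$
|\langle\Pi Df,h\rangle-\langle\Pi f,Dh\rangle|\le C\eta\|f\|\|h\|,\qquad 
\operatorname{Re}\langle\Pi Df,f\rangle\ge-C\eta\|f\|^2. \tag{3}
$$

**Proof.** Since $\ell$ grows at most linearly, cutting off at scale $R\to\infty$ and then mollifying approximates both $f$ and $Df$ in $L_2$. We may therefore assume $f,h\in C_c^\infty$. Calderón's theorem gives $\|\Pi Df-D\Pi f\|\le C\eta\|f\|$. An integration by parts now proves the first estimate.

For the second, use $2D\Pi f=\ell(-\mathrm i\dot f+H\dot f)$ and the identity
$$
\langle H\dot f,h\rangle=\frac1{2\pi}\iint\frac{(f(t)-f(s))\overline{(h(t)-h(s))}}{(t-s)^2}\,ds\,dt,
$$
valid for compactly supported Lipschitz functions. With $g=\sqrt\ell f$ we obtain
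$$
2\operatorname{Re}\langle D\Pi f,f\rangle=\langle-\mathrm i\dot g+H\dot g,g\rangle-\frac1{2\pi}\iint k(t,s)\operatorname{Re}\big(f(t)\overline{f(s)}\big)ds\,dt,
$$
where $k(t,s)=\big(\sqrt{\ell(t)}-\sqrt{\ell(s)}\big)^2/(t-s)^2$. The first term is nonnegative because its symbol is $\omega+|\omega|$. If $\ell(s)\le\ell(t)$, then
$$
k(t,s)\le\min\{\eta^2/\ell(t),\ \ell(t)/(t-s)^2\}.
$$
The right side is nonincreasing in $|t-s|$ and has integral $4\eta$ in $s$. By symmetry, the double integral is at most $8\eta\int|f|\,\mathcal Mf\,dt\le C\eta\|f\|^2$ in absolute value. ∎

### C. Persistence of instability

A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis. The following is a standard isolating-block argument [17]. It needs no homogeneity.

**Lemma 4.** *Let $A$ be hyperbolic and not Hurwitz. There is $\delta>0$ such that no continuous vector field $f$ with $|f(x)-Ax|\le\delta$ on the unit ball has a GAS origin.*

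**Proof.** Split $x=(x^u,x^s)$ along the unstable and stable subspaces. Choose quadratic norms on them whose derivatives along $\dot x=Ax$ are positive and negative, respectively. Scale them so that $\mathcal B=\{|x^u|_u\le1,\ |x^s|_s\le1\}$ lies in the unit ball. For small $\delta$, every field within $2\delta$ of $Ax$ on $\mathcal B$ points strictly outward on the face $|x^u|_u=1$ and strictly inward on the face $|x^s|_s=1$.

Suppose $f$ is GAS. By Kurzweil's theorem [16], there is a smooth, positive definite, radially unbounded $U$ with $\nabla U\cdot f<0$ away from zero. Choose sublevel sets $\Omega_0\subset\operatorname{int}\mathcal B$ and $\Omega_1\supset\mathcal B$ at positive levels. Approximate $f$ within $\delta$ on $\Omega_1$ by a smooth field for which $U$ still decreases strictly on the closure of $\Omega_1\setminus\Omega_0$. For this field $\Omega_0$ is forward invariant, and all solutions from $\mathcal B$ lie in $\Omega_0$ at a common time $T>0$.

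Consider the initial points whose solutions stay in $\mathcal B$ on $[0,T]$. This set is closed and contains zero. Its solutions never touch the face $|x^u|_u=1$, which is the only exit, so it is also relatively open. By connectedness it equals $\mathcal B$. But points of that face leave $\mathcal B$ at once, a contradiction. ∎

## III. Decentralized homogeneous PID control

### A. Design of decentralized hPID

Fix $0<m_1<m_2$ and consider the error dynamics
$$
M\ddot\epsilon=u+p,\qquad \epsilon\in\mathbb R^n,\qquad m_1I\preceq M=M^\top\preceq m_2I, \tag{4}
$$
with constant inertia $M$ and constant unknown load $p$. Joint $j$ has gains $K_j=(k_{p,j},k_{d,j},k_{i,j})$, a degree $\mu_j$, and a homogeneous norm $N_j=N_j(\epsilon_j,\dot\epsilon_j)$ for that degree. It uses the controller of [1], written with positive gains:
$$
u_j=-k_{p,j}N_j^{2\mu_j}\epsilon_j-k_{d,j}N_j^{\mu_j}\dot\epsilon_j-k_{i,j}\int N_j^{3\mu_j}\epsilon_j\,dt .
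$$
Let $z_j$ be the sum of $p_j$ and the integral term, and let $\tau=u+p$. With $x_j=(\epsilon_j,v_j,z_j)$ the closed loop is
$$
\dot\epsilon_j=v_j,\qquad \dot z_j=-k_{i,j}N_j^{3\mu_j}\epsilon_j,\qquad 
\tau_j=z_j-k_{p,j}N_j^{2\mu_j}\epsilon_j-k_{d,j}N_j^{\mu_j}v_j, \tag{5}
$$
$$
M\dot v=\tau. \tag{6}
$$
If all $\mu_j$ equal $\mu$, it is homogeneous of degree $\mu$ under $\tilde{\mathbf d}$ applied to every joint.

Fix also $\kappa\ge1$ and a finite set $\mathcal K$ of positive triples $(k_p,k_d,k_i)$ with
$$
k_pk_d>m_2k_i. \tag{7}
$$
By the Routh–Hurwitz criterion, (7) says exactly that
$$
\chi_{K,m}(s)=ms^3+k_ds^2+k_ps+k_i
$$
is Hurwitz for all $m\in[m_1,m_2]$. A system (5), (6) is *admissible* if $M$ satisfies (4), every $K_j$ belongs to $\mathcal K$, and every $N_j$ has distortion at most $\kappa$.

From now on, positive constants $c,C$ depend only on $m_1,m_2,\mathcal K,\kappa$, and on the parameter $\lambda$ where one is fixed. They never depend on $n$, $M$ or the degrees.

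### B. Phase spread and linear loops

Let $G_K=\chi_{K,m_2}/\chi_{K,m_1}$. In the closed right half-plane $G_K$ avoids $(-\infty,0]$, because such a value would give a root of $\chi_{K,m}$ with $m\in[m_1,m_2]$. Its principal argument is therefore continuous there. Put
$$
\varphi_K(\omega)=\operatorname{Arg}G_K(\mathrm i\omega)\in(-\pi,\pi).
$$
This function tends to zero as $\omega\to0$ and as $\omega\to\infty$. For $\lambda\ge1$ define the *phase spread*
$$
\Theta(\lambda)=\sup\{\varphi_K(\omega)-\varphi_{K'}(\omega'):\ K,K'\in\mathcal K,\ \ \omega,\omega'>0,\ \ \lambda^{-1}\le\omega/\omega'\le\lambda\}.
$$
It is continuous and nondecreasing, and a positive supremum is attained. Its limit is
$$
\Theta(\infty)=\max_{K,\omega}\varphi_K(\omega)-\min_{K,\omega}\varphi_K(\omega).
$$
When $\Theta(1)<\pi<\Theta(\infty)$, set
$$
\Lambda=\sup\{\lambda:\Theta(\lambda)<\pi\},\qquad \Lambda'=\inf\{\lambda:\Theta(\lambda)>\pi\}.
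$$
Then $1<\Lambda\le\Lambda'<\infty$. The number $\Lambda$ is the smallest frequency ratio at which two phases differ by $\pi$.

The gains $K^r=(r^2k_p,rk_d,r^3k_i)$ describe the PID $K$ running $r$ times faster, and $G_{K^r}(s)=G_K(s/r)$. Let $\mathcal A$ be the matrix of (5), (6) with zero degrees and gains $K_j^{r_j}$.

**Lemma 5.**

*(a) If $\Theta(\lambda)<\pi$, then $|e^{t\mathcal A}|\le Ce^{-ct}$ for $t\ge0$ whenever all $r_j$ lie in $[1,\lambda]$, or all lie in $[\lambda^{-1},1]$.*

*(b) If $\Theta(\lambda)>\pi$, there are $K_1,K_2\in\mathcal K$, $r\in[\lambda^{-1},\lambda]$ and a $2\times2$ matrix $M$ as in (4) for which the loop with gains $K_1,K_2^r$ is hyperbolic and not Hurwitz. After exchanging the joints, the same holds with $1/r$ in place of $r$.*

*(c) All admissible systems with zero degrees are GAS if and only if $\Theta(1)<\pi$.*

**Proof.** The eigenvalues of $\mathcal A$ are the zeros of $\det\Delta$, where
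$$
\Delta(s)=s^3M+s^2\mathbf K_d+s\mathbf K_p+\mathbf K_i
$$
and the bold matrices are the diagonal matrices of rescaled gains.

(a) Fix $\omega\ge0$. The numbers $\varphi_{K_j}(\omega/r_j)$ and zero lie in an interval of length $\max\{\Theta(\lambda),\max_{K,\omega}|\varphi_K|\}<\pi$. Let $\alpha$ be its midpoint, so that $\cos\alpha>0$. Put $\Xi_l=\operatorname{diag}\big(\chi_{K_j^{r_j},m_l}(\mathrm i\omega)\big)$ for $l=1,2$. If $\Delta(\mathrm i\omega)q=h$, then
$$
\Xi_lq=h+(\mathrm i\omega)^3(m_lI-M)q.
$$
Since $(m_1I-M)(m_2I-M)\preceq0$,
$$
c(1+\omega^3)^2|q|^2\le\operatorname{Re}\big(e^{-\mathrm i\alpha}(\Xi_1q)^*\Xi_2q\big)\le C(\omega^3|q||h|+|h|^2).
$$
Thus $|\Delta(\mathrm i\omega)^{-1}|\le C$, also for $\omega<0$ by conjugation. No eigenvalue crosses the imaginary axis as $M$ moves linearly to $m_2I$. Hence $\mathcal A$ is Hurwitz by (7).

The equation $(sI-\mathcal A)(\epsilon,v,z)=(g_1,g_2,g_3)$ is solved by
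$$
\Delta(s)\epsilon=g_3+s(sM+\mathbf K_d)g_1+sMg_2,\quad v=s\epsilon-g_1,\quad z=M(sv-g_2)+\mathbf K_p\epsilon+\mathbf K_dv .
$$
Together with $|\mathcal A|\le C$, this bounds the resolvent uniformly on the imaginary axis. A Neumann series extends the bound to a strip $|\operatorname{Re}s|\le c$. Cauchy's formula on the boundary of $\{|s|\le|\mathcal A|+1,\ \operatorname{Re}s\le-c\}$ gives (a).

(b) Choose $K_1,K_2,r,\omega$ with $\varphi_{K_1}(\omega)-\varphi_{K_2}(\omega/r)>\pi$. The function $\operatorname{Arg}G_{K_1}(s)-\operatorname{Arg}G_{K_2}(s/r)$ exceeds $\pi$ near $\mathrm i\omega$ and vanishes for real $s>0$. It therefore equals $\pi$ at some $s_0$ with $\operatorname{Re}s_0>0$. For a suitable $\gamma\in(0,1)$,
$$
\gamma G_{K_1}(s_0)+(1-\gamma)G_{K_2}(s_0/r)=0.
$$
Take $M=m_1I+(m_2-m_1)qq^\top$ with $q=(\sqrt\gamma,\sqrt{1-\gamma})^\top$. The rank-one determinant formula gives
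$$
\det\Delta(s)=\chi_{K_1,m_1}(s)\,\chi_{K_2^r,m_1}(s)\,\big(\gamma G_{K_1}(s)+(1-\gamma)G_{K_2}(s/r)\big), \tag{8}
$$
so $s_0$ is an eigenvalue.

Now replace $M$ by $(1-t)M+tm_2I$. The product $\prod_{j\le k}(s_j+s_k)$ over the eigenvalues is rational in $t$ and nonzero at $t=1$. For small $t>0$ the loop is therefore hyperbolic and still unstable. Finally, rescaling time turns the gains $K_1,K_2^r$ into $K_1^{1/r},K_2$.

(c) Sufficiency is (a) with $\lambda=1$. If $\Theta(1)\ge\pi$, two phases differ by exactly $\pi$ at a common frequency. Then (8) with $r=1$ and a suitable $\gamma$ gives an imaginary eigenvalue. ∎

The phase $\varphi_K(\omega)$ is the argument of $\chi_{K,m_2}(\mathrm i\omega)\overline{\chi_{K,m_1}(\mathrm i\omega)}=X_K+\mathrm iY_K$, where
$$
\begin{aligned}
X_K&=(k_i-k_d\omega^2)^2+\omega^2(k_p-m_1\omega^2)(k_p-m_2\omega^2),\\
Y_K&=(m_2-m_1)\,\omega^3(k_d\omega^2-k_i).
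\end{aligned} \tag{9}
$$
Define $\beta_K\in(0,\pi/2)$ by $\tan\beta_K=\sqrt{k_dk_i}/k_p$. Call $\mathcal K$ *nondegenerate* if $\max\varphi_K-\min\varphi_{K'}\ne\pi$ for all $K,K'\in\mathcal K$.

**Lemma 6.**

*(a) For every $K\in\mathcal K$ and $\omega\ge0$, we have $-\beta_K<\varphi_K(\omega)<\pi-\beta_K$.*

*(b) Let $\Theta(1)<\pi<\Theta(\infty)$. If $\mathcal K$ is nondegenerate, then $\Lambda'=\Lambda$. If $\mathcal K$ has two elements, it is nondegenerate.*

**Proof.** (a) Put $t=\omega\sqrt{k_d/k_i}$, $\eta=m_2k_i/(k_pk_d)<1$ and $\theta=m_1/m_2<1$. From (9),
$$
X_K+Y_K\cot\beta_K=k_i^2(1-t^2)^2+k_p^2\omega^2B(t),
$$
where
$$
\begin{aligned}
B(t)&=(1-\theta\eta t^2)(1-\eta t^2)+(1-\theta)\eta\,t(t^2-1)\\
&=\theta(1-\eta t^2)^2+(1-\theta)\big(1-\eta+\eta(1-t)^2(1+t)\big)>0 .
\end{aligned}
$$
Hence $\sin(\varphi_K+\beta_K)>0$, which proves (a).

(b) Let $K,K',\omega,\omega'$ attain $\Theta(\Lambda)=\pi$. By (a), $\varphi_{K'}(\omega')=-\beta$ and $\varphi_K(\omega)=\pi-\beta$ for some $\beta\in(0,\pi/2)$. If either phase has a nonzero derivative there, a small change of frequency makes the difference exceed $\pi$. Then $\Lambda'=\Lambda$.

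Suppose both derivatives vanish. Then $\omega$ is a multiple root of the sextic $X_K\sin\beta+Y_K\cos\beta$. Its coefficients of orders $0,5,6$ are positive, that of order $1$ is zero, and that of order $3$ is negative. There are exactly two sign changes. By Descartes' rule, $\omega$ is a double root and the only positive one. So the sextic is nonnegative on $[0,\infty)$, and $\max\varphi_K=\pi-\beta$. Likewise $\min\varphi_{K'}=-\beta$, contradicting nondegeneracy.

If $\mathcal K=\{K,K'\}$, each individual spread $\max\varphi-\min\varphi$ is below $\pi$ by (a). The two cross differences have the same sum as the two individual spreads. One of them exceeds $\pi$, so the other is below $\pi$. ∎

### C. Stability for any number of joints

By Lemma 5, the linear controller needs the phases to be compatible at each frequency. The upgrade scales when they are compatible across all frequencies.

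**Theorem 1.** *Let $\Theta(\infty)<\pi$. There are $\mu_0,C>0$, depending only on $m_1,m_2,\mathcal K,\kappa$, such that every admissible system with $|\mu_j|\le\mu_0$ for all $j$ is GAS. Its solutions satisfy*
$$
\sum_{j=1}^n\Big(\sup_{t\ge0}\,[x_j(t)]^{2+\mu_j}+\int_0^\infty[x_j]^{2+2\mu_j}dt\Big)\le C\sum_{j=1}^n[x_j(0)]^{2+\mu_j}, \tag{10}
$$
*where $[x_j]$ is formed with the degree $\mu_j$.*

**Proof.** Regard the acceleration $a=\dot v$ as a free, real, locally square integrable input. Assume that $a$ and the state vanish for large negative times. Then (5) determines $x$ and $\tau$ causally, by integration. Steps 1 and 2 concern one joint, whose index is omitted.

*Step 1: a gain bound.* Put $w=m_2a-\tau$. Then
$$
\dot x=g_\mu(x)+(0,\,w/m_2,\,0)^\top,
$$
where $g_\mu$ is the closed-loop field of one joint of mass $m_2$. We use the Lyapunov function of [1]. Write $g_0(x)=Ax$, choose $P\succ0$ with $PA+A^\top P=-I$, and let $\mathbf G=\operatorname{diag}(1-\mu,1,1+\mu)$. For small $|\mu|$ we have $P\mathbf G+\mathbf GP\succeq P$. The canonical homogeneous norm $V(x)$ is then defined by $V(0)=0$ and
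$$
\zeta^\top P\zeta=1,\qquad \zeta=\tilde{\mathbf d}(-\ln V)x .
$$
It satisfies $c[x]\le V\le C[x]$. Implicit differentiation gives, for $x\neq0$,
$$
\dot V=\frac{V^{1+\mu}\,\zeta^\top Pg_\mu(\zeta)+\zeta^\top P\,(0,\,w/m_2,\,0)^\top}{\zeta^\top P\mathbf G\zeta}.
$$
By Lemma 1 with $b=1$, $|g_\mu(\zeta)-A\zeta|\le C|\mu|$. The function $V^{2+\mu}$ is $C^1$ on $\mathbb R^3$, since its degree exceeds all the weights. For small $|\mu|$, Young's inequality yields
$$
\frac d{dt}V^{2+\mu}\le-cV^{2+2\mu}+Cw^2,\qquad \Big|\frac d{dt}V^{2+\mu}\Big|\le C(V^{2+2\mu}+w^2). \tag{11}
$$
Also $|\tau|\le CV^{1+\mu}$. Thus, for every $T$,
$$
[x(T)]^{2+\mu}+\int_{-\infty}^T[x]^{2+2\mu}dt+\|a\|_T^2\le C\|w\|_T^2. \tag{12}
$$
If $w\in L_2$, then $V^{2+\mu}$ has finite variation and $V^{2+2\mu}$ is integrable. Hence $x(t)\to0$.

*Step 2: a phase bound.* Let $\alpha$ be the midpoint of $[\min_{K,\omega}\varphi_K,\max_{K,\omega}\varphi_K]$. This interval contains zero, so $\cos\alpha>0$. We claim that, for small $|\mu|$ and $w\in L_2$,
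$$
\operatorname{Re}\Big(e^{-\mathrm i\alpha}\big\langle\Pi(m_2a-\tau),\,m_1a-\tau\big\rangle\Big)\ge c\|w\|^2. \tag{13}
$$
Let $W=\|w\|$, which we may assume positive. Apply Lemma 2 to $y=(V^{2+\mu}+\delta e^{-|t|})^{1/(2+\mu)}$. For sufficiently small $\delta>0$, (11) and (12) give a positive function $b\ge V$ such that
$$
\|b^{1+\mu}\|\le CW,\qquad \ell=b^{-\mu}\ \text{ is $|\mu|$-Lipschitz}.
$$
Define
$$
f_0=-z/k_i,\qquad f_1=b^{2\mu}\epsilon,\qquad f_2=b^\mu v,\qquad f_3=a .
$$
The first three functions are bounded by $Cb^{1+\mu}$, so all four have norm at most $CW$. By (5),
$$
\ell\dot f_0=f_1+b^{-\mu}(N^{3\mu}-b^{3\mu})\epsilon,\qquad 
\ell\dot f_1=f_2-2\dot\ell f_1,\qquad 
\ell\dot f_2=f_3-\dot\ell f_2 .
$$
Write $\simeq$ for equality up to $C|\mu|W$ in $L_2$, or up to $C|\mu|W^2$ for numbers. Lemma 1 gives
$$
\ell\dot f_k\simeq f_{k+1}\quad(k=0,1,2),\qquad -\tau\simeq k_if_0+k_pf_1+k_df_2 .
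$$
Put $\psi_k=\mathrm i^{-k}f_k$. For a complex polynomial $Q(\omega)=\sum_{k=0}^3q_k\omega^k$ write $Q\{\psi\}=\sum q_k\psi_k$. With $D=-\mathrm i\ell\,d/dt$ and $R_l(\omega)=\chi_{K,m_l}(\mathrm i\omega)$, we have
$$
D\psi_k\simeq\psi_{k+1}\quad(k=0,1,2),\qquad m_la-\tau\simeq R_l\{\psi\}\quad(l=1,2). \tag{14}
$$

The first estimate in (3) now gives $\langle\Pi\psi_{j+1},\psi_k\rangle\simeq\langle\Pi\psi_j,\psi_{k+1}\rangle$ for $j,k\le2$. The matrix $\langle\Pi\psi_j,\psi_k\rangle$ is Hermitian. Hence there are real numbers $s_0,\dots,s_6$ with $\langle\Pi\psi_j,\psi_k\rangle\simeq s_{j+k}$. Define a linear functional on polynomials by $\mathcal L(\omega^k)=s_k$. For fixed $Q,R$ of degree at most three,
$$
\langle\Pi Q\{\psi\},R\{\psi\}\rangle\simeq\mathcal L(Q\overline R), \tag{15}
$$
where the bar conjugates the coefficients.

The real polynomial $F=\operatorname{Re}(e^{-\mathrm i\alpha}R_2\overline{R_1})$ satisfies, on $[0,\infty)$,
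$$
F\ge\cos(\Theta(\infty)/2)\,|R_1||R_2|\ge c_1|R_2|^2
$$
for some $c_1>0$. A real polynomial of degree at most six that is nonnegative on $[0,\infty)$ can be written as $|S_0|^2+\omega|S_1|^2$, with complex polynomials of degrees at most three and two [18, Part VI]. Thus
$$
F=c_1|R_2|^2+|S_0|^2+\omega|S_1|^2,
$$
with $S_0,S_1$ depending only on $K,m_1,m_2,\alpha$. By (14) and (15), the left side of (13) is
$$
\simeq\mathcal L(F)\simeq c_1\|\Pi w\|^2+\|\Pi S_0\{\psi\}\|^2+\operatorname{Re}\langle\Pi DS_1\{\psi\},S_1\{\psi\}\rangle .
$$
By the second estimate in (3), it is at least $(c_1/2-C|\mu|)W^2$. This proves (13). Since $\mathcal K$ is finite, one $\mu_0$ serves for all joints in Steps 1 and 2.

*Step 3: interconnection.* Now let $a$ be vector valued and put $h=Ma-\tau$. Suppose first that $a,h\in L_2$. Then $m_la-\tau=(m_lI-M)a+h$, and
$$
\langle\Pi(m_2I-M)a,(m_1I-M)a\rangle=\langle(m_1I-M)(m_2I-M)\Pi a,\Pi a\rangle\le0 .
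$$
Summing (13) over the joints and using (12), we get $c\|a\|^2\le C(\|a\|\|h\|+\|h\|^2)$. Hence
$$
\|a\|\le\Gamma\|h\|, \tag{16}
$$
with $\Gamma$ independent of $n$, $M$ and the degrees.

We next prove, for all inputs and all $T$, that
$$
\|a\|_T\le\Gamma\|Ma-\tau\|_T. \tag{17}
$$
Suppose that (17) holds for a given $M$ with some finite constant in place of $\Gamma$. Continue a given input after $T$ by the acceleration of a maximal solution of (5), (6), so that $h=0$ after $T$. The assumed bound keeps $a$ square integrable. Then $v$, $\epsilon$ and $z$ stay bounded on bounded intervals, and the solution is global. Now (16) applies and yields (17) with the constant $\Gamma$ itself.

By (12), this proves (17) for $M=m_2I$. If (17) holds for $M$, and $M'$ satisfies (4) with $|M'-M|\le1/(2\Gamma)$, then
$$
\|a\|_T\le\Gamma\|M'a-\tau\|_T+\tfrac12\|a\|_T .
$$
So (17) holds for $M'$ with $2\Gamma$, and therefore with $\Gamma$. Finitely many such steps along a segment reach any $M$ in (4).

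*Step 4: initial conditions.* Any joint state $x^0$ can be reached from zero at time $0$ with
$$
\|a\|_0^2+\|\tau\|_0^2\le C[x^0]^{2+\mu}. \tag{18}
$$
To see this for $[x^0]=1$, move $(\epsilon,v)$ through $(0,0)$, $(1,0)$, $(-1,0)$, $(\epsilon^0,v^0)$, with $\epsilon$ cubic on each unit time interval. At $(\pm1,0)$ we have $\dot z=\mp k_iN(1,0)^{3\mu}$. A pause of bounded length at one of these points therefore produces the required final value $z^0$. The scaling $x(t)\mapsto\tilde{\mathbf d}(s)x(e^{\mu s}t)$ multiplies both sides of (18) by $e^{(2+\mu)s}$, which gives the general case.

Precede any solution of (5), (6) by these inputs, one for each joint. Then $h=0$ for $t>0$, and $\|h\|_0^2$ is bounded by the right side of (10). By (17), the same bound holds for $\|a\|_T^2$ and $\|w\|_T^2$, uniformly in $T$. Step 1 gives global existence, (10), and convergence to zero. Lyapunov stability follows from (10). ∎

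Two consequences deserve mention.

- The degrees may differ and may have opposite signs. Any subset of the joints can be upgraded while the rest remain linear.
- For a common degree $\mu\in[-\mu_0,0)$, the settling time has a bound with no explicit dependence on $n$. Put $E=\sum_j[x_j]^{2+\mu}$ and $\theta=(2+2\mu)/(2+\mu)<1$. By (10) and subadditivity, $Z(t)=\int_t^\infty E^\theta$ satisfies $Z\le CE$. Thus $\dot Z\le-(Z/C)^\theta$, and the settling time is at most $C|\mu|^{-1}E(0)^{|\mu|/(2+\mu)}$.

### D. The largest common degree

Assume $\Theta(1)<\pi$. Let $\mu_n^\pm$ be the supremum of all $\bar\mu\in[0,1/4]$ such that every admissible $n$-joint system with a common degree $\mu$, $0\le\pm\mu\le\bar\mu$, is GAS.

**Theorem 2.** *Let $\Theta(1)<\pi<\Theta(\infty)$. For either sign, $\mu_n^\pm>0$ for all $n$, and*
$$
2\ln\Lambda\le\liminf_{n\to\infty}\mu_n^\pm\ln n\le\limsup_{n\to\infty}\mu_n^\pm\ln n\le2\ln\Lambda'.
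$$
*If $\mathcal K$ is nondegenerate, in particular if it has two elements, then*
$$
\mu_n^\pm=\frac{2\ln\Lambda+o(1)}{\ln n}.
$$

**Proof.** The last assertion follows from the first by Lemma 6(b).

*Stability.* Fix $\lambda\in(1,\Lambda)$. We show that there is $\mu_0(\lambda)>0$ such that every admissible system with common degree $\mu$ is GAS when
$$
|\mu|\le\mu_0(\lambda),\qquad n^{|\mu|/2}\le\lambda. \tag{19}
$$
This gives positivity, and the lower limit follows as $\lambda\uparrow\Lambda$.

Write the estimate of Lemma 5(a) as $C_0e^{-c_0t}$ with $C_0\ge1$. Choose $T$ with $C_0e^{-c_0T}\le1/4$. Take a solution with $|x(0)|=1$, and let $T'\le T$ be maximal with $|x|\le2C_0$ on $[0,T']$.

Suppose $|x_j|\le y_j\le2C_0$ for all $j$, and put
$$
b_j=\min\{1,\max\{y_j,n^{-1/2}\}\},\qquad r_j=b_j^\mu .
$$
By (19), all $r_j$ lie in $[1,\lambda]$ or all lie in $[\lambda^{-1},1]$. Moreover $|x_j|\le2C_0b_j$ and $b_j^{\mu/(1-\mu)}\le\lambda^2$, so $N_j\le Cb_j$. Lemma 1 then compares the closed loop with the linear loop for these rates:
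$$
|\dot x-\mathcal Ax|\le C|\mu|\Big(\sum_jb_j^2\Big)^{1/2}\le C|\mu|\Big(1+\sum_jy_j^2\Big)^{1/2}. \tag{20}
$$

First apply (20) at each instant with $y_j=|x_j(t)|$. This gives $|\dot x|\le C$ on $[0,T']$. Next take the constants $y_j=\max_{[0,T']}|x_j|$. Minkowski's inequality gives
$$
\Big(\sum_jy_j^2\Big)^{1/2}\le|x(0)|+\int_0^{T'}|\dot x|\,dt\le C .
$$
Hence $|\dot x-\mathcal Ax|\le C|\mu|$ on $[0,T']$ for one constant matrix $\mathcal A$. By variation of constants,
$$
|x(t)|\le C_0e^{-c_0t}+C|\mu| .
$$
Choose $\mu_0(\lambda)$ so that the last term is at most $1/4$. Then $T'=T$ and $|x(T)|\le1/2$.

Let $\rho$ be the homogeneous norm on $\mathbb R^{3n}$ that equals one on the Euclidean unit sphere. The dilation weights lie in $[3/4,5/4]$. By homogeneity, a solution starting with $\rho=R>0$ keeps $\rho\le CR$ for a time $TR^{-\mu}$ and then has $\rho\le2^{-4/5}R$. Iterating, it keeps $\rho\le CR$ while it tends to the origin, in finite or infinite time. The same bound, applied just after a supposed departure from the origin, shows that no solution leaves the origin. This proves GAS.

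*Instability.* Fix $\lambda>\Lambda'$ and take $K_1,K_2,r,M$ from Lemma 5(b). By Lemma 5(c), $r\ne1$. Arrange $r<1$ for the sign $+$ and $r>1$ for the sign $-$. For large $n$ put
$$
\sigma=(n-1)^{-1/2},\qquad \mu=\frac{\ln r}{\ln\sigma}.
$$
Then $\mu$ has the required sign, $\sigma^\mu=r$, and $|\mu|\le2\ln\lambda/\ln(n-1)$.

Define an isometry $J:\mathbb R^2\to\mathbb R^n$ and an inertia matrix by
$$
J(q_1,q_2)=(q_1,\sigma q_2,\dots,\sigma q_2),\qquad M_n=JMJ^\top+m_2(I-JJ^\top).
$$
The matrix $M_n$ satisfies (4), and $M_nJ=JM$. Give joint $1$ the gains $K_1$ and all other joints the gains $K_2$. Use the same norm $N$, of distortion at most $\kappa$, at every joint.

Consider states $(\epsilon,v,z)=(J\hat\epsilon,J\hat v,J\hat z)$. Homogeneity gives
$$
N(\sigma\hat\epsilon_2,\sigma\hat v_2)=\sigma N'(\hat\epsilon_2,\hat v_2),\qquad N'(\epsilon,v):=N(r\epsilon,v).
$$
Since $\sigma^\mu=r$, the equations for the hatted variables are exactly (5), (6) for two joints, with inertia $M$, gains $K_1,K_2^r$ and norms $N,N'$. Every solution of this system lifts isometrically to a solution of the $n$-joint system.

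The distortion of $N'$ is at most $\kappa\lambda^2$. By Lemma 1, the two-joint field is within $C|\mu|$, on the unit ball, of the linear field of Lemma 5(b). By Lemma 4 it is not GAS for large $n$, so neither is the $n$-joint system. Thus $\mu_n^\pm\le2\ln\lambda/\ln(n-1)$ for large $n$. Let $\lambda\downarrow\Lambda'$. ∎

The proof identifies the source of the logarithm.

- A group of $n-1$ joints moving with amplitude $(n-1)^{-1/2}$ affects the mechanics as much as one joint of unit amplitude. Its controllers, however, run at the rate $(n-1)^{-\mu/2}$. For nondegenerate $\mathcal K$ this configuration is asymptotically the worst one, and the leading constant does not depend on $\kappa$.
- The loss is due to decentralization. Suppose all joints share one norm of the vectors $\epsilon,v$ that satisfies (1). Lemma 1 holds for vectors, so the stability argument works with $b=1$. It gives an interval of common degrees independent of $n$ under $\Theta(1)<\pi$ alone.

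### E. Unequal degrees

When the degrees can be chosen separately, the obstruction already appears with two joints.

**Theorem 3.** *Let $\Theta(1)<\pi<\Theta(\infty)$. There are $K_1,K_2\in\mathcal K$, a $2\times2$ matrix $M$ as in (4), and $\mu_0>0$ with the following property. For all $|\mu_1|,|\mu_2|\le\mu_0$ and all norms of distortion at most $\kappa$, the closed loop is GAS if and only if $\mu_1=\mu_2$.*

**Proof.** Take $K_1,K_2,r,M$ from Lemma 5(b) for some $\lambda>\Lambda'$. For equal small degrees, GAS follows from Theorem 2 with $n=2$.

If $\mu_1\ne\mu_2$, put $\sigma=r^{1/(\mu_2-\mu_1)}$ and change variables at both joints by
$$
x_j(t)=\operatorname{diag}(\sigma^{1-\mu_1},\sigma,\sigma^{1+\mu_1})\,\hat x_j(\sigma^{\mu_1}t).
$$
The plant and the first controller are unchanged. For the second controller,
$$
N_2(\sigma^{1-\mu_1}\hat\epsilon_2,\sigma\hat v_2)=\sigma N_2(r\hat\epsilon_2,\hat v_2).
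$$
It therefore becomes an hPID of degree $\mu_2$ with gains $K_2^r$ and a norm of distortion at most $\kappa\lambda^2$. By Lemma 1, the new field is within $C\mu_0$, on the unit ball, of the linear field of Lemma 5(b). For small $\mu_0$, Lemma 4 excludes GAS. ∎

Theorems 1 and 3 give a criterion. If the linear loops are stable and $\Theta(\infty)\ne\pi$, then all sufficiently small independent degrees preserve GAS on the whole class exactly when $\Theta(\infty)<\pi$.

## IV. Application to robotic manipulators

### A. A tuning rule

Let $T_i=k_p/k_i$ and $T_d=k_d/k_p$ be the integral and derivative times. Then $T_d/T_i=\tan^2\beta_K$. Many tuning methods fix this ratio. The Ziegler–Nichols rules, for example, use $T_i=4T_d$ [20].

**Corollary 1.**

*(a) If all triples in $\mathcal K$ satisfy (7) and have the same ratio $T_i/T_d$, then $\Theta(\infty)<\pi$, so Theorem 1 applies. This includes identical gains at all joints.*

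*(b) For any two different ratios, any $0<m_1<m_2$ and any $\lambda>1$, there are two triples with these ratios that satisfy (7) and $\Theta(1)<\pi<\Theta(\lambda)$. For them, Theorems 2 and 3 apply with $\Lambda<\lambda$.*

**Proof.** (a) By Lemma 6(a), all phases lie in a compact subset of one open interval $(-\beta,\pi-\beta)$.

(b) Let the ratios correspond to $\beta_1<\beta_2$, and take
$$
K_j=(m,\ m\tan\beta_j,\ m\tan\beta_j),\qquad m>m_2 .
$$
Then (7) holds. By (9), both phases have the sign of $\omega-1$, so $\Theta(1)<\pi$. At the limiting value $m=m_2$, formula (9) gives
$$
\lim_{\omega\to1}\frac{X_{K_j}+\mathrm iY_{K_j}}{\omega^2-1}=m_2(m_2-m_1)(-1+\mathrm i\tan\beta_j).
$$
The argument of $X_{K_j}+\mathrm iY_{K_j}$ thus tends to $\pi-\beta_j$ as $\omega\downarrow1$, and to $-\beta_j$ as $\omega\uparrow1$. Choose $\omega'<1<\omega$ so close to $1$ that $\omega/\omega'<\lambda$ and the argument for $K_1$ at $\omega$ exceeds that for $K_2$ at $\omega'$ by more than $\pi$. This persists for $m$ slightly above $m_2$. ∎

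### B. A numerical example

Let $m_1=1$, $m_2=4$, $K_1=(5,\,0.5,\,0.5)$ and $K_2=(5,\,5,\,5)$. Both triples satisfy (7), and both phases have the sign of $\omega-1$. Every assignment of these linear controllers therefore stabilizes (4) for every $n$. By Corollary 1(a), each triple used alone can be upgraded on an interval of degrees independent of $n$.

Formula (9) gives the exact values
$$
(X_{K_1}+\mathrm iY_{K_1})(1.2)=-3.847664+1.14048\,\mathrm i,\qquad
(X_{K_2}+\mathrm iY_{K_2})(0.9)=6.875764-2.07765\,\mathrm i .
$$
Hence $\varphi_{K_1}(1.2)>\pi-\arctan0.3$ and $\varphi_{K_2}(0.9)<-\arctan0.3$, so $\Theta(4/3)>\pi$. When both triples are allowed,
$$
0<\lim_{n\to\infty}\mu_n^\pm\ln n<2\ln(4/3)<0.58 .
$$

The example also shows why the Hilbert transform is used. For $\alpha=0$, inequality (13) reduces to an ordinary circle-criterion inequality, which requires $|\varphi_K|<\pi/2$. This fails for $K_1$, although Theorem 1 covers $\mathcal K=\{K_1\}$.

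### C. Configuration-dependent inertia

Consider a smooth manipulator model $M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u$ near a set-point $q^*$. Take $M=M(q^*)$ and $p=-g(q^*)$ in (4). The terms omitted from $\dot v$ are $O(|\epsilon||\tau|+|v|^2+|\epsilon|)$. Their weights are $2$, $2$ and $1-\mu$, all larger than the weight $1+\mu$ of $\dot v$ when the common degree $\mu$ is negative.

A continuous, homogeneous GAS system has a $C^1$ homogeneous strict Lyapunov function [19]. Its derivative dominates these terms near the origin. So whenever Theorem 1 or 2 gives GAS at a common negative degree, the full model is locally finite-time stable, without cancellation of the coupling. The neighborhood depends on the manipulator.

The negative results are worst-case statements over the class (4). We do not claim that the constructed matrices belong to a particular serial arm.

## V. Conclusion

For joints coupled by a constant inertia matrix, stability of the linear PID loops does not determine how far their decentralized upgrade can be taken. Linear stability on the class requires $\Theta(1)<\pi$. If also $\Theta(\infty)<\pi$, the degrees can be chosen separately from an interval independent of the number of joints. If $\Theta(\infty)>\pi$, the guaranteed common degree has order $1/\ln n$, with leading constant $2\ln\Lambda$ for nondegenerate gains, and unequal degrees can destroy global asymptotic stability with two joints. A common ratio $T_i/T_d$ excludes the second case.

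The boundary $\Theta(\infty)=\pi$ and the leading constant for degenerate gain sets remain open. The proof of Theorem 1 also does not attempt to give a numerically useful value of $\mu_0$.
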